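# Pseudoconcave sums of linear ratios on unbounded polyhedra: a parabola suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a linear function plus $p$ linear ratios over a polyhedron $S=\{x: Ax\le b,\ x\ge 0\}$, assuming that on $S$ the denominators are positive and the objective is pseudoconcave. For every $p$, a finite supremum is attained, or is approached along a half-line or a parabola. Moreover, there are $\varepsilon$-optimal points of norm at most $K\varepsilon^{-2}$, where $\log K$ is polynomially bounded for rational data. The exponent 2 is best possible, and it drops to 1 for concave objectives. Finiteness of the supremum is decided by linear programming. Consequently, a rational problem which is known to be pseudoconcave can be solved within $\varepsilon$ in time polynomial in its size and in $\log(1/\varepsilon)$, even when $S$ is unbounded.

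**Key words:** Fractional programming, sum of ratios, pseudoconcavity, unbounded feasible region.

**Mathematics Subject Classification** 90C32, 26B25, 90C60

## 1 Introduction

Methods for sums of ratios usually require a compact feasible region. Without compactness, one has to recognize an infinite supremum and deal with a finite one which is not attained. Problems with two linear ratios are treated in [4], and the supremum of a quadratic function divided by an affine one is studied in [3, 10]. For a linear function plus one linear ratio, Carosi and Martein [5] show that a supremum which is not attained is the limit of the objective along a half-line. They also characterize the pseudoconcave functions of this form, and deduce linear conditions for unboundedness and a simplex-like method.

In [5] pseudoconcavity is introduced in order to exclude local maxima which are not global. We ask whether it has a second effect, which cannot be seen with a single ratio: *does pseudoconcavity limit how far one must go, and along what kind of curve, to approach the supremum of a sum of many ratios?* The question matters for computation, because the local-global property is of little use if every nearly optimal point has exponentially many digits. Such points occur for general sums of linear ratios (Example 2.1). They also occur in convex programming, as in the example of Khachiyan discussed in [12].

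The answer is affirmative, and the degree of the curve depends neither on the number of ratios nor on the number of variables. We first prove that the ratios of a quasiconcave sum which is bounded above cannot become large and cancel each other on an upper level set. We then give a linear programming test for unboundedness. Next we prove that a finite supremum is approached along a curve of degree at most two, with a bound on the norm of nearly optimal points. Together these results give a polynomial time method for pseudoconcave problems.

Similar questions have been studied for polynomial objectives. Half-lines which certify unboundedness are discussed in [2, 7]. Slot, Steurer and Wiedmer [14] bound the solutions of convex polynomial programs over polyhedra and combine this bound with the ellipsoid method; Section 4 follows the same classical scheme. Two further ideas have known ancestors. The coordinates in the proof of Theorem 3.2 are those of Hepp's sectors [9], and step b) of that proof is an elementary relative of the results of Debreu and Koopmans [6] on quasiconvex sums in separate variables.

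## 2 On the upper level sets of a quasiconcave sum of ratios

Our problem is

$$P:\quad L=\sup_{x\in S} f(x),\qquad f(x)=\sum_{i=0}^p r_i(x),\qquad r_i(x)=\frac{a_i(x)}{\ell_i(x)}=\frac{c_i^Tx+c_{i0}}{d_i^Tx+d_{i0}},$$

where $S=\{x\in\Re^n: Ax\le b,\ x\ge0\}$ is nonempty and $\ell_i>0$ on $S$. We take $\ell_0\equiv1$, so that $r_0$ is the linear part.

Two ratios whose denominators are proportional on $S$ can be merged without changing $f$ on $S$. We therefore assume that **no two of $\ell_0,\dots,\ell_p$ are proportional on $S$**.

The function $f$ is quasiconcave on $S$ if its upper level sets in $S$ are convex. It is pseudoconcave on $S$ if $\nabla f(x)^T(y-x)>0$ whenever $x,y\in S$ and $f(y)>f(x)$. Pseudoconcavity implies quasiconcavity, and a differentiable concave function divided by a positive affine one is pseudoconcave (see [1]). For instance, if $a$ is affine, $\ell$ is positive and affine, and $q_i\ge0$, then

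$$\frac a\ell-\sum_i q_i\frac{\ell}{\ell_i}=\frac1\ell\Big(a-\sum_i q_i\frac{\ell^2}{\ell_i}\Big)$$

is pseudoconcave. Both classes found in [5] are of this type, but we do not assume any particular form. In Sections 2 and 3 quasiconcavity is enough. We will use the fact that it is preserved by pointwise limits.

Let $C=\{u: Au\le0,\ u\ge0\}$ be the recession cone of $S$. For $u\in C$ we have $d_i^Tu\ge0$ for all $i$. For $x\in S$ and $u\in C$ we set

$$I(u)=\{i: d_i^Tu=0\},\qquad \sigma(x,u)=\lim_{t\to+\infty}\frac{f(x+tu)}t=\sum_{i\in I(u)}\frac{c_i^Tu}{\ell_i(x)}. \tag{2.1}$$

We use the maximum norm, and extreme directions are scaled to have norm 1.

The data may be real. When they are rational, $\Sigma$ denotes their binary size, and a quantity is called *moderate* if its absolute value is at most $2^{q(\Sigma)}$, for a polynomial $q$ independent of the instance. All statements about size refer to rational data. The vertices and extreme directions of a rational polyhedron have polynomial size [13, Chapter 10]. In particular $1/\ell_i$ has a moderate upper bound on $S$, since $\ell_i$ attains its minimum at a vertex.

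We begin with what can go wrong without quasiconcavity. The example imitates the repeated squaring in Khachiyan's construction.

**Example 2.1** *Let $n\ge2$ and $S=\{x: x_1\ge\dots\ge x_n\ge1\}$. Put $x_{n+1}=1$ and*

$$f(x)=-\frac{x_2}{x_1}-\sum_{j=2}^n\Big(\frac{x_1}{x_j}-\frac{x_1}{x_j+x_{j+1}}\Big).$$

*With $y_j=x_1/x_j$, the $j$-th bracket lies between $y_j^2/(2y_{j+1})$ and $y_j^2/y_{j+1}$. Thus $f<0$, and the choice $y_j=t^{2^{j-1}-1}$, $t\to+\infty$, shows that $L=0$. Along this curve the ratios in the brackets diverge and cancel each other. If $f(x)\ge-1/2$, then $y_2\ge2$ and $y_{j+1}\ge y_j^2$, so that $x_1\ge2^{2^{n-1}}$.*

The next two lemmas do not require quasiconcavity.

**Lemma 2.1** *We have $L=+\infty$ if and only if $\sigma(x,u)>0$ for some $x\in S$ and some extreme direction $u$. If $L$ is finite, it is moderate.*

*Proof* Sufficiency follows from (2.1). Suppose now that $\sigma(x,u)\le0$ for all $x\in S$ and all extreme directions $u$. Let $U_i$ be the largest of the numbers $r_i(v)$, with $v$ a vertex, and $c_i^Tu/d_i^Tu$, with $u$ an extreme direction such that $d_i^Tu>0$. Write $x\in S$ as a convex combination of vertices plus $\sum_\nu t_\nu u_\nu$, where $t_\nu\ge0$ and the $u_\nu$ are extreme directions. Then

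$$a_i(x)\le U_i\,\ell_i(x)+\sum_{\nu:\ d_i^Tu_\nu=0}t_\nu\, c_i^Tu_\nu .$$

Dividing by $\ell_i(x)$ and adding over $i$, we get

$$f(x)\le\sum_iU_i+\sum_\nu t_\nu\,\sigma(x,u_\nu)\le\sum_iU_i .$$

So $L$ lies between the value of $f$ at a vertex and $\sum_iU_i$, and both numbers are moderate. □

**Lemma 2.2**
*i) The functions $1/\ell_0,\dots,1/\ell_p$ are linearly independent on $S$.*

*ii) There are a finite set $Z\subset S$ of points of polynomial size and a moderate number $\eta\ge1$ with the following property. For each $x\in S$ there is $z\in Z$ such that the numbers $\omega_i=\ell_i(x)/\ell_i(z)$ satisfy*

$$\omega_i+\omega_j\le\eta\,|\omega_i-\omega_j|,\qquad i\ne j. \tag{2.2}$$

*Proof* Choose points $v_0,\dots,v_n\in S$ of polynomial size, possibly repeated, which span the affine hull of $S$. For $\theta>0$ let $v(\theta)=\sum_q\theta^qv_q/\sum_q\theta^q$.

For $i\ne j$ the affine function $\ell_j(v_0)\ell_i-\ell_i(v_0)\ell_j$ is not identically zero on $S$. It therefore vanishes at $v(\theta)$ for at most $n$ values of $\theta$. Hence there is an integer $\theta\in[1,n(p+1)^2]$ such that, with $v=v(\theta)$, the numbers $\ell_i(v_0)/\ell_i(v)$ are distinct.

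Let $z_s=(v_0+sv)/(1+s)$, $s\ge0$. The functions

$$\frac1{(1+s)\,\ell_i(z_s)}=\frac1{\ell_i(v_0)+s\,\ell_i(v)}$$

have distinct poles, which proves i).

Let $Z=\{z_s: s=1,\dots,(p+1)^2\}$. For $i\ne j$ the quotient $\ell_i(z_s)/\ell_j(z_s)$ is strictly monotone in $s$. So there is $\mu>1$ such that, for each pair $i\neq j$, any two of its values on $Z$ differ by a factor of at least $\mu^2$. These values have polynomial size, so $1/(\mu-1)$ can be taken moderate.

Given $x$ and a pair $i\neq j$, the quotient $\omega_i/\omega_j$ belongs to $(1/\mu,\mu)$ for at most one $z\in Z$. There are fewer pairs than points of $Z$. Hence some $z$ satisfies (2.2) with $\eta=(\mu+1)/(\mu-1)$. □

We can now exclude the cancellation seen in Example 2.1.

**Theorem 2.1** *Let $f$ be quasiconcave on $S$ and let $L$ be finite. Then every ratio $r_i$ is bounded on every upper level set of $f$ in $S$. Furthermore, there is a moderate integer $M$ such that $L$ is the supremum of $f$ on the polyhedron*

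$$T=\{x\in S: |a_i(x)|\le M\ell_i(x),\ i=0,\dots,p\}.$$

*Proof* It is enough to consider levels $\gamma\le\min_Zf$. Let $x\in S$ satisfy $f(x)\ge\gamma$. Take $z$ and $\omega_i$ from Lemma 2.2, and set $e_i=r_i(x)-r_i(z)$. For $s\ge0$ we have

$$\psi(s):=f\Big(\frac{x+sz}{1+s}\Big)-f(z)=\sum_{i=0}^p\frac{e_i\,\omega_i}{s+\omega_i}.$$

By quasiconcavity, $f$ takes values in $[\gamma,L]$ on the segment joining $x$ and $z$. Thus $|\psi(s)|\le L-\gamma$ for $s\ge0$.

We recover the $e_i$ from $p+1$ values of $\psi$, by the classical inversion of a Cauchy matrix. Put

$$\pi_j=\prod_{l\ne j}\frac{\omega_j+\omega_l}{\omega_j-\omega_l},$$

so that $|\pi_j|\le\eta^p$. The rational function $\psi(s)\prod_l\frac{s+\omega_l}{s-\omega_l}$ vanishes at infinity, and its only possible poles are simple ones at the $\omega_j$. Therefore

$$\psi(s)\prod_{l=0}^p\frac{s+\omega_l}{s-\omega_l}=\sum_{j=0}^p\frac{2\omega_j\pi_j\psi(\omega_j)}{s-\omega_j}.$$

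As $s\to-\omega_i$, the left-hand side tends to $-e_i/(2\pi_i)$. It follows that

$$e_i=4\pi_i\sum_{j=0}^p\frac{\omega_j}{\omega_i+\omega_j}\,\pi_j\,\psi(\omega_j),$$

and hence

$$|r_i(x)|\le\max_{Z}|r_i|+4(p+1)\,\eta^{2p}(L-\gamma).$$

This proves the first statement. For $\gamma=\min_Zf$ the bound is moderate, by Lemmas 2.1 and 2.2. If the integer $M$ exceeds it for all $i$, then $T$ contains a nonempty upper level set of $f$, and so $\sup_Tf=L$. □

## 3 The supremum of the problem

We deal first with an infinite supremum and then with a finite one. For $i=0,\dots,p$ define

$$C_i=\{u\in C: d_i^Tu=0\},\qquad J_i=\{j: d_j^Tu=0\ \text{ for all } u\in C_i\}.$$

Note that $i\in J_i$. By adding suitable elements of $C_i$ we obtain $w_i\in C_i$ such that $d_j^Tw_i>0$ for all $j\notin J_i$. Fix any point $\bar x$ in the relative interior of $S$ and set

$$g_i=\sum_{j\in J_i}\frac{c_j}{\ell_j(\bar x)}.$$

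**Theorem 3.1** *Let $f$ be quasiconcave on $S$. Then $L=+\infty$ if and only if there are $i\in\{0,\dots,p\}$ and $u\in C_i$ such that $g_i^Tu>0$.*

*Proof* Suppose that $u\in C_i$ and $g_i^Tu>0$. For small $\theta>0$ the direction $v=u+\theta w_i$ satisfies $I(v)=J_i$ and $\sigma(\bar x,v)=g_i^Tv>0$. Thus $f(\bar x+tv)\to+\infty$.

Conversely, let $L=+\infty$. By Lemma 2.1 there are $x\in S$ and $u\in C$ with $\sigma(x,u)>0$. In particular $c_i^Tu\ne0$ for some $i\in I(u)$. For this index, $u\in C_i$ and $J_i\subseteq I(u)$.

Let $z\in S$ and $t>0$. For large $\tau$ we have $f(x+\tau u)\ge f(z)$, and hence

$$f\Big(\big(1-\tfrac t\tau\big)z+\tfrac t\tau(x+\tau u)\Big)\ge f(z).$$

Letting $\tau\to+\infty$ gives $f(z+tu)\ge f(z)$. Therefore $\sigma(z,u)\ge0$ for every $z\in S$. Now consider

$$\chi(z)=\sum_{j\in J_i}\frac{c_j^Tu}{\ell_j(z)}=\lim_{\tau\to+\infty}\sigma(z+\tau w_i,u)=\lim_{\tau\to+\infty}\ \lim_{t\to+\infty}\frac{f(z+\tau w_i+tu)}t .$$

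These limits show that $\chi$ is nonnegative and quasiconcave on $S$. By Lemma 2.2 i) it is not identically zero. Since $\chi$ is rational, the set $\{z\in S:\chi(z)>0\}$ is dense in $S$. This set is also convex, so it contains the relative interior of $S$. We conclude that $g_i^Tu=\chi(\bar x)>0$. □

**Remark 3.1** *For $f=h^Tx+(c^Tx+c_0)/(d^Tx+d_0)$, the test becomes "$d^Tu=0,\ c^Tu>0$" when $h=\alpha d$ with $\alpha<0$, and "$h^Tu>0$" when $c=kd$. These are the conditions in Theorems 3.2 and 3.3 i) of [5].*

**Remark 3.2** *Without quasiconcavity, deciding whether $L=+\infty$ is NP-hard, under Turing reductions, already for $p=2$. Matsui [11] proved that minimizing the product $y_1y_2$ of two positive variables under linear constraints is NP-hard. Add a variable $y_0\ge0$. For $\tau>0$ the function*

$$-y_0+\frac{\tau y_0}{\tau+y_1}+\frac{y_0}{1+y_2}=\frac{y_0(\tau-y_1y_2)}{(\tau+y_1)(1+y_2)}$$

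*is unbounded above exactly when $\min y_1y_2<\tau$. This minimum is attained at a vertex, so it has polynomial size and can be recovered by bisection on $\tau$.*

We come to the main result.

**Theorem 3.2** *Let $f$ be quasiconcave on $S$ and let $L$ be finite. Then:*

*i) there are $x^*\in S$ and $u,v\in C$, possibly zero, such that*

$$f(x^*+tv+t^2u)=L-O(1/t)\qquad\text{as } t\to+\infty;$$

*ii) there is a constant $K$, moderate for rational data, such that for every $\varepsilon\in(0,1]$ some $x\in S$ satisfies*

$$f(x)\ge L-\varepsilon,\qquad \|x\|\le K\varepsilon^{-2};$$

*iii) if $f$ is concave on $S$, then i) holds with $u=0$, and ii) holds with $\varepsilon^{-1}$ in place of $\varepsilon^{-2}$.*

*Proof* The proof has four steps.

**a) Coordinates in which the supremum is attained.** Let $T$ be the polyhedron of Theorem 2.1. Every recession direction $u$ of $T$ satisfies $|c_i^Tu|\le Md_i^Tu$, so that

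$$d_i^Tu=0\ \Rightarrow\ c_i^Tu=0. \tag{3.1}$$

Let $\rho$ be $n$ plus the largest norm of a vertex of $T$, and let $T_0=\{x\in T:\|x\|\le\rho\}$. By Carathéodory's theorem, each $x\in T$ is a convex combination of vertices plus a nonnegative combination of at most $n$ extreme directions of $T$. We absorb the terms with coefficient less than 1 into the first part and sort the others. This gives

$$x=x_0+\sum_{\nu=1}^kt_\nu u_\nu,\qquad x_0\in T_0,\quad 0\le k\le n,\quad t_1\ge\dots\ge t_k\ge t_{k+1}:=1. \tag{3.2}$$

Fix the ordered tuple $(u_1,\dots,u_k)$ and introduce the variables

$$s_\nu=\frac{t_{\nu+1}}{t_\nu},\qquad\text{so that}\qquad t_\nu=\frac1{s_\nu\cdots s_k},\qquad \nu=1,\dots,k.$$

Put $\alpha_{i\nu}=c_i^Tu_\nu$ and $\beta_{i\nu}=d_i^Tu_\nu\ge0$ for $\nu\le k$. Put also $\alpha_{i,k+1}=a_i(x_0)$ and $\beta_{i,k+1}=\ell_i(x_0)>0$. Let $\nu(i)$ be the first index $\nu$ with $\beta_{i\nu}>0$. By (3.1), $\alpha_{i\nu}=0$ for $\nu<\nu(i)$. Dividing the numerator and the denominator of $r_i$ by $\beta_{i\nu(i)}t_{\nu(i)}$, we obtain $r_i(x)=N_i(s)/D_i(s)$, where

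$$N_i(s)=\sum_{\nu=\nu(i)}^{k+1}\frac{\alpha_{i\nu}}{\beta_{i\nu(i)}}\,s_{\nu(i)}\cdots s_{\nu-1},\qquad D_i(s)=\sum_{\nu=\nu(i)}^{k+1}\frac{\beta_{i\nu}}{\beta_{i\nu(i)}}\,s_{\nu(i)}\cdots s_{\nu-1}.$$

Empty products are equal to 1, so $D_i(s)\ge1$ for all $s\ge0$.

The function $\varphi=\sum_iN_i/D_i$ is therefore continuous in $(s,x_0)$ on the compact set $[0,1]^k\times T_0$. For $s>0$ its values are values of $f$ on $T$, and hence $\varphi\le L$. There are finitely many tuples, and (3.2) covers $T$. Consequently there are a tuple, a point $x_0\in T_0$ and $s^*\in[0,1]^k$ such that

$$\varphi(s^*)=L.$$

From now on this tuple and $x_0$ are fixed. If $k=0$, then $x_0$ is optimal and all three statements hold. So let $k\ge1$.

**b) The restriction of $\varphi$ to $s_j=0$.** When $s_j=0$, the ratios with $\nu(i)\le j$ depend only on $s_1,\dots,s_{j-1}$. The other ratios depend only on $s_{j+1},\dots,s_k$. Summing the two groups separately, we write

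$$\varphi|_{s_j=0}=\Phi_j(s_1,\dots,s_{j-1})+\Psi_j(s_{j+1},\dots,s_k).$$

We claim that *at least one of $\Phi_j$ and $\Psi_j$ is constant*.

Return to the variables $t'=(t_1,\dots,t_j)$ and $t''=(t_{j+1},\dots,t_k)$, which may now take any positive values. Then $\Phi_j=G(t')$ and $\Psi_j=H(t'')$, where $G$ and $H$ are continuous and $G$ is homogeneous of degree zero. Multiplying $t'$ by $\tau$ divides $s_j$ by $\tau$ and leaves the other $s_\nu$ unchanged. Thus

$$G(t')+H(t'')=\lim_{\tau\to+\infty}f\Big(x_0+\tau\sum_{\nu\le j}t_\nu u_\nu+\sum_{j<\nu\le k}t_\nu u_\nu\Big) \tag{3.3}$$

is quasiconcave on the positive orthant.

Suppose that $G(\xi)<G(\xi')$ and $H(\zeta)<H(\zeta')$. For $0<\theta<1$, apply quasiconcavity to the points $(\xi/\theta^2,\zeta')$ and $(\xi',\zeta)$, with weights $\theta$ and $1-\theta$. By homogeneity,

$$G\big(\xi+\theta(1-\theta)\xi'\big)+H\big(\theta\zeta'+(1-\theta)\zeta\big)\ge\min\{G(\xi)+H(\zeta'),\ G(\xi')+H(\zeta)\}.$$

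As $\theta\to0$, the left-hand side tends to $G(\xi)+H(\zeta)$, which is smaller than the right-hand side. This contradiction proves the claim.

The function $\Phi_1$ has no variables, so it is constant. Let $m$ be the largest index such that $\Phi_m$ is constant. Setting $s_{j-1}=0$ in $\Phi_j$ gives $\Phi_{j-1}$ plus a constant. Together with the claim, this shows that

$$\Phi_j\text{ is constant for } j\le m,\qquad \Psi_j\text{ is constant for } j>m. \tag{3.4}$$

If $f$ is concave, then $G$ is concave by (3.3). Hence

$$G(\xi+\theta\xi')\ge\tfrac12G(2\xi)+\tfrac12G(2\theta\xi')=\tfrac12G(\xi)+\tfrac12G(\xi').$$

Letting $\theta\to0$ gives $G(\xi)\ge G(\xi')$ for all $\xi,\xi'$. In this case every $\Phi_j$ is constant, and $m=k$.

**c) A bound on the derivatives.** Arrange the variables in two lists,

$$(s_m,s_{m-1},\dots,s_1)\qquad\text{and}\qquad(s_{m+1},s_{m+2},\dots,s_k).$$

The second list is empty when $f$ is concave. Let $\Pi_q(s)$ be the product of the variables which precede $s_q$ in its own list. We show that there is a moderate constant $\Gamma\ge1$ such that

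$$\Big|\frac{\partial\varphi}{\partial s_q}(s)\Big|\le\Gamma\,\Pi_q(s),\qquad s\in[0,1]^k,\quad q=1,\dots,k. \tag{3.5}$$

We have $\partial\varphi/\partial s_q=W_q/\prod_iD_i^2$, where

$$W_q=\sum_{i=0}^p\Big(D_i\frac{\partial N_i}{\partial s_q}-N_i\frac{\partial D_i}{\partial s_q}\Big)\prod_{l\ne i}D_l^2 .$$

If $s_j$ precedes $s_q$ in its list, then by (3.4) the restriction $\varphi|_{s_j=0}$ does not depend on $s_q$. So the polynomial $W_q$ vanishes when $s_j=0$. It follows that every monomial of $W_q$ is divisible by $\Pi_q$.

Call the *length* of a polynomial the sum of the absolute values of its coefficients. Let $\kappa\ge1$ bound the lengths of all $N_i$ and $D_i$. Length is submultiplicative. Differentiation does not increase the lengths of $N_i$ and $D_i$, since they have degree at most one in each variable. Hence the length of $W_q$ is at most

$$\Gamma=2(p+1)\kappa^{2p+2}.$$

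As $D_i\ge1$, this proves (3.5).

For rational data, $T$ has a description of polynomial size. Therefore $\rho$, the numbers $\alpha_{i\nu}$ and $\beta_{i\nu}$, and the reciprocals of the positive $\beta_{i\nu}$ are moderate. For $\nu=k+1$ this uses only $x_0\in T_0$, so $x_0$ need not be rational. Thus $\kappa$ and $\Gamma$ are moderate.

**d) Return to the feasible region.** Let $0<\delta\le1$. Starting from $s^*$, modify each of the two lists as follows, where $(y_1,\dots,y_h)$ denotes its entries.

- If $y_1\cdots y_h\ge\delta$, leave the list unchanged.
- Otherwise let $q$ be the first index such that $y_1\cdots y_q<\delta$. Raise $y_q$ to $\delta/(y_1\cdots y_{q-1})$, which is at most 1. Then raise $y_{q+1},\dots,y_h$ to 1, one at a time.

By (3.5), raising $y_q$ changes $\varphi$ by at most $\Gamma\delta$. After that, the product of the first $q$ entries equals $\delta$, so each later move also changes $\varphi$ by at most $\Gamma\delta$. In the end each list has product at least $\delta$. The resulting point $s(\delta)\in(0,1]^k$ therefore satisfies

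$$\varphi(s(\delta))\ge L-n\Gamma\delta,\qquad s_1(\delta)\cdots s_k(\delta)\ge\delta^2 .$$

The corresponding coefficients $t_\nu$ are at most $\delta^{-2}$, and (3.2) gives a point $x(\delta)\in T$ with

$$f(x(\delta))\ge L-n\Gamma\delta,\qquad\|x(\delta)\|\le\rho+n\delta^{-2}.$$

The choice $\delta=\varepsilon/(n\Gamma)$ proves ii), with $K=\rho+n^3\Gamma^2$.

Now let $\delta$ be small. A list of $s^*$ without zero entries is left unchanged. In a list with a zero entry, the first zero is replaced by a fixed positive multiple of $\delta$, and the other entries end up as positive constants. Hence each $t_\nu$ is a positive constant times $1$, $\delta^{-1}$ or $\delta^{-2}$. With $t=1/\delta$ we obtain $x(\delta)=x^*+tv+t^2u$, where $x^*\in S$ and $u,v\in C$. This proves i).

If $f$ is concave there is only one list. Then $t_\nu\le\delta^{-1}$ and the power $\delta^{-2}$ does not occur, which proves iii). □

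Two ratios are enough to make the parabola necessary.

**Example 3.1** *On $S=\{x_1\ge1,\ x_2\ge1\}$ let*

$$f(x)=-\frac{x_2}{x_1}-\frac1{x_2}=\frac{-x_2^2/x_1-1}{x_2}.$$

*This function is pseudoconcave, being a concave function divided by a positive affine one. It is negative and $f(t^2,t)=-2/t$, so $L=0$.*

*Along a feasible half-line with direction $u$, the limit of $f$ is $-u_2/u_1\in[-\infty,0)$ if $u_2>0$, and it is $-1/x_2$ if $u_2=0$. So $L$ is not approached along any half-line. Since $f(x)\le-2/\sqrt{x_1}$, every $\varepsilon$-optimal point has $x_1\ge4\varepsilon^{-2}$.*

*Thus neither the degree in i) nor the exponent in ii) can be lowered. The function $-1/x$ on $x\ge1$ shows the same for iii).*

**Remark 3.3** *Example 2.1 shows that Theorem 3.2 needs quasiconcavity. It also needs the objective to be a sum and the numerators to be affine. On $\{x: x_j\ge1\text{ for all }j\}$ consider*

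$$f_1=\min\Big\{-\frac1{x_1},-\frac{x_1}{x_2},\dots,-\frac{x_{n-1}}{x_n}\Big\},\qquad f_2=-\frac1{x_1}-\sum_{j=1}^{n-1}\frac{x_j^2}{x_{j+1}}.$$

*Both functions have supremum 0. The first is quasiconcave, and $f_1\ge-\varepsilon$ forces $x_n\ge\varepsilon^{-n}$. The second, a form of Khachiyan's example, is concave, and $f_2\ge-\varepsilon$ forces $x_n\ge\varepsilon^{-(2^n-1)}$.*

## 4 A sequential method

Assume now that the data are rational and that $f$ is pseudoconcave on $S$. Let $\varepsilon=2^{-N}$, where $N$ is a positive integer. The method tests for unboundedness by Theorem 3.1. It then uses Theorem 3.2 to replace $S$ by the polytope

$$S_R=\{x\in S:\|x\|\le R\},$$

and performs a bisection on the value. Put $L_R=\max_{S_R}f$.

We use the central-cut ellipsoid method [8, Theorem 3.2.1] in the following form. Suppose that a closed convex set is contained in a given ball and has an exact polynomial time separation oracle, and let $V>0$ be rational. Then in polynomial time one either finds a rational point of the set or establishes that its volume is at most $V$.

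**Lemma 4.1** *Let $R$ and $\tau$ be rational, and let $S_R$ have nonempty interior. In time polynomial in $\Sigma$, $N$ and the sizes of $R$ and $\tau$, one can either find a rational $y\in S_R$ with $f(y)\ge\tau$, or establish that $L_R<\tau+\varepsilon/4$.*

*Proof* The set $E=\{x\in S_R: f(x)\ge\tau\}$ is compact and convex. A point $y\notin S_R$ is separated from $E$ by a violated constraint. If $y\in S_R$ and $f(y)<\tau$, pseudoconcavity gives $\nabla f(y)^T(x-y)>0$ for all $x\in E$. This is a separating inequality unless $\nabla f(y)=0$, in which case $E$ is empty and $L_R<\tau$.

On $S_R$ the function $f$ has a Lipschitz constant $\Lambda\geq1$ whose logarithm is polynomially bounded. Suppose that $L_R\ge\tau+\varepsilon/4$. Then $E$ contains the image of $S_R$ under the homothety which is centered at a maximizer and has ratio $\theta=\min\{1,\varepsilon/(4\Lambda R)\}$. Thus $\mathrm{vol}\,E\ge\theta^n\,\mathrm{vol}\,S_R$.

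Since $S_R$ contains a full-dimensional simplex with vertices of polynomial size, we can choose in advance a positive rational $V<\theta^n\,\mathrm{vol}\,S_R$ of polynomial size. The ellipsoid method with this $V$ gives one of the two answers. □

**An algorithm for problem $P$**

**Step 0** Use the equations of the affine hull of $S$ to eliminate variables. If $S$ is a single point, STOP: it is optimal. Otherwise compute an interior point $\bar x$ of the reduced polyhedron, merge the ratios with proportional denominators and GO TO Step 1.

**Step 1** For $i=0,\dots,p$, find $J_i$ and $w_i$ by maximizing each $d_j^Tu$ on $\{u\in C_i:\|u\|\le1\}$. Then maximize $g_i^Tu$ on the same set. If $g_i^Tu>0$ for some $i$ and $u$, choose $\theta>0$ such that $g_i^T(u+\theta w_i)>0$ and STOP: $f\to+\infty$ along $\bar x+t(u+\theta w_i)$. Otherwise GO TO Step 2.

**Step 2** Let $B$ be a moderate power of 2 which exceeds $\|\bar x\|$ and the a priori bounds on $|L|$ and $K$ given by Lemma 2.1 and Theorem 3.2. Set $R=4B\varepsilon^{-2}$, $\hat x=\bar x$, $\lambda=f(\bar x)$, $\mu=B$ and GO TO Step 3.

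**Step 3** If $\mu-\lambda\le\varepsilon/4$, STOP: $\hat x$ is $\varepsilon$-optimal. Otherwise apply Lemma 4.1 with $\tau=(\lambda+\mu)/2$. If a point $y$ is found, set $\hat x=y$ and $\lambda=\tau$; if not, set $\mu=\tau$. Repeat Step 3.

**Theorem 4.1** *Let the data of $P$ be rational and let $f$ be pseudoconcave on $S$. In time polynomial in $\Sigma$ and $N$, the algorithm returns either a feasible half-line along which $f\to+\infty$, or a rational point $\hat x\in S$ such that $f(\hat x)\ge L-2^{-N}$.*

*Proof* Steps 0 and 1 consist of linear algebra and polynomially many linear programs. Step 0 preserves pseudoconcavity and increases the size at most polynomially. By Theorem 3.1 and its proof, the algorithm stops in Step 1 exactly when $L=+\infty$, and the half-line which it returns is correct.

Suppose that $L$ is finite. Theorem 3.2 ii) gives $L_R\ge L-\varepsilon/2$, and $\bar x$ is an interior point of $S_R$. Step 3 maintains the inequalities $f(\hat x)\ge\lambda$ and $L_R<\mu+\varepsilon/4$. When it stops, we therefore have

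$$f(\hat x)\ge\mu-\varepsilon/4>L_R-\varepsilon/2\ge L-\varepsilon .$$

The difference $\mu-\lambda$ is initially at most $2B$ and is halved at each iteration. So there are $O(\log B+N)$ iterations, and each takes polynomial time by Lemma 4.1. □

**Example 4.1** *On $S=\{x_1\ge0,\ x_2\ge1\}$ let*

$$f(x)=\frac{x_1}{x_2}-\frac{x_1}{x_2+1}=\frac{x_1}{x_2(x_2+1)}.$$

*This function is pseudoconcave, being a nonnegative affine function divided by a positive convex one. Take $\bar x=(1,2)$. For $i=0$ we find $J_0=\{0\}$ and $g_0=0$. For $i=1$ the cone $C_1$ is generated by $u=(1,0)$, and we find $J_1=\{0,1,2\}$ and $g_1^Tu=\frac12-\frac13>0$. Step 1 stops with $L=+\infty$.*

*If the constraint $x_1\le x_2$ is added, then $g_0=0$ and $C_1=C_2=\{0\}$, so Step 1 shows that $L$ is finite. Indeed $L=f(1,1)=\frac12$.*

## 5 Conclusion

For a sum of linear ratios on a polyhedron, pseudoconcavity controls the behavior at infinity as well as the local maxima. The half-line which suffices for a linear function plus one ratio has to be replaced by a parabola when there are two ratios, and further ratios never require a higher degree. The accompanying norm bound and the linear programming test for unboundedness remove the need for a compact feasible region.

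The method takes pseudoconcavity as given and does not verify it. It also does not decide whether a finite supremum is attained, which the method of [5] does for one ratio. The complexity of that decision for many ratios remains open here, as does the design of a pivoting procedure to replace the ellipsoid steps.
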